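# When is Clustering Possible? The Exact Accuracy Limit of Cluster-as-Distribution Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-as-Distribution (CaD) clustering aims to discover the components of a mixture whatever their shapes, sizes and densities. Its existing theory assumes that representative cores have already been found, and leaves open whether a general Possibility Theorem holds. We prove such a theorem together with a matching converse.

Let $\gamma$ be the rate at which a component leaks into the rest of the data, divided by the rate at which it mixes internally. Consider methods that return a list of distributions whose length does not grow with the size or dimension of the data. For components of weight at least $1/k$, the best accuracy they can guarantee is exactly
$$\max\{1-\gamma,\;1/k\}.$$
Accuracy here is squared Hellinger affinity, which for sets equals precision times recall. Components may overlap, and nothing is assumed about the rest of the data.

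On every similarity graph, a polynomial-time algorithm comes within any fixed $\varepsilon$ of this value, using $O_\varepsilon(k)$ candidates per scale of mixing rate. It learns a kernel, selects cores greedily, and grows them. Its sample complexity has no explicit dependence on dimension. For densities, the threshold $\gamma=1$ is reached when the Poincaré constant of a component times its Fisher information relative to the mixture equals $4$.

## 1 Introduction

CaD clustering represents each cluster by a distribution and assigns points through a distributional kernel [1, 2]. Zhang, Ting and Chawla [1] showed that this assignment is nearly optimal once the cores represent their clusters well. They did not show that such cores can be found in general. They proposed investigating the theoretical limits of CaD clustering, and suggested that it might admit a Possibility Theorem, in contrast to Kleinberg's impossibility theorem [3].

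Every distribution can be written as a mixture in many ways, so such a theorem must say which components count as clusters. A criterion that prescribes no shape is that a random walk should mix inside the component faster than it leaves. Components of this kind can be nested or can overlap, so the natural output is a short list. The task is as follows:

*Given unlabeled data, return a short list of distributions that contains an approximation of every sufficiently heavy component which mixes faster than it leaks.*

Earlier guarantees require the ratio $\gamma$ of leaking to mixing to be small. This leaves two questions. (i) Up to which value of $\gamma$ is clustering possible? (ii) What is the best accuracy at a given $\gamma$, and can an efficient search attain it?

We answer both. The contributions are:

1. **A kernel that represents every cluster.** One efficiently computable kernel gives all clusters of a given mixing rate a normalized self-similarity of at least $1-\gamma$ (Theorem 1). This extends to clusters with several slow internal modes (Corollary 1).
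2. **A Possibility Theorem.** A greedy search for cores turns this kernel into a list, of length linear in $k$, that approximates every cluster with accuracy $1-\gamma-\varepsilon$ (Theorem 2).
3. **Guarantees for nonparametric mixtures.** The same accuracy holds for samples (Theorem 3) and for densities in any dimension (Theorem 4).
4. **A matching converse.** No list of bounded length beats $\max\{1-\gamma,1/k\}$, even with unlimited data and computation (Theorem 5).

All proofs are in the Appendix.

## 2 Related Work and Preliminaries

### 2.1 Recovery Guarantees for Mixtures and Graphs

Schiebinger, Wainwright and Yu [5] and García Trillos, Hoffmann and Hosseini [6] analyze spectral embeddings of nonparametric mixtures. For densities, our two rates are the coupling and indivisibility parameters of [6]. Their conditions involve all components together and deteriorate as the mixing weights shrink. Other work obtains recovery from metric separation of the components [7, 8].

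On graphs, spectral methods succeed when the whole graph consists of clusters and an eigenvalue gap is large [9, 10, 11]. They can fail when clusters have different scales [12]. Local algorithms recover a single set whose escape rate is small compared with its inverse mixing time, which can be a logarithmic factor below its spectral gap [13, 14]. An arbitrary remainder of the graph is also allowed in the planted expander model [15], in cluster-preserving clustering [16], and in recent work on sublinear-time clustering [17].

Several of these algorithms are much faster than ours. All of them need a sufficiently small escape rate. To our knowledge, none reaches the threshold or determines the optimal accuracy. Kuroda et al. [4] show that hierarchies can satisfy Kleinberg's axioms, which is a possibility result about axioms rather than recovery.

### 2.2 Borrowed Ideas

List output for clustering is due to Balcan, Blum and Vempala [18]. Reasoning about a relaxed distribution over solutions is standard in list-decodable learning [19, 20]. Oveis Gharan and Rezaei [21] use a semidefinite relaxation to find induced expanders.

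We also use radial normalization of an embedding [22], Moser's logarithmic estimate [23], PageRank [24], pivot rounding [25], and spectral truncation of sampled kernels [26]. The new step is to test each cluster's Poincaré inequality on an embedding built from the competing clusters, with no loss in the constant.

### 2.3 Clusters as Distributions

Let $V$ be a finite set with a probability measure $P$ of full support and similarities $w_{uv}\ge0$. Sums $\sum_{uv}$ run over unordered pairs. Unless marked otherwise, expectations, inner products and norms of functions refer to $P$.

The *root density* of a distribution $Q$ is $f=\sqrt{dQ/dP}$, so $\|f\|=1$. Define the escape rate and the internal energy of $Q$ by
$$\varphi(Q)=\sum_{uv}w_{uv}\,(f(u)-f(v))^2,\qquad \mathcal E_Q(g)=\sum_{uv}w_{uv}\,f(u)f(v)\,(g(u)-g(v))^2 .$$

**Definition 1.** $Q$ is a *$(k,\gamma,\lambda)$-cluster with defect $\delta$* if $Q\le kP$, $\varphi(Q)\le\gamma\lambda$, and
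$$\operatorname{Var}_Q(g)\le \lambda^{-1}\mathcal E_Q(g)+\delta\,\mathbb E g^2\quad\text{for all }g.$$
The defect is zero unless mentioned. It serves only to absorb sampling error.

The condition $Q\le kP$ says that $Q$ is a mixture component of weight at least $1/k$. For $Q=P_S:=P(\cdot\mid S)$, the escape rate is $w(S,V\setminus S)/P(S)$. The largest admissible $\lambda$ is then the spectral gap of the subgraph induced on $S$, with vertex masses $P$. So $\gamma$ bounds the relaxation time divided by the escape time.

Clusters of different densities mix at different rates. We let $\lambda$ range over an interval $[\lambda_-,\lambda_+]$ and write $\Lambda=\lambda_+/\lambda_-$.

**Definition 2.** The *accuracy* of $Q'$ as an estimate of $Q$ is $F(Q,Q')=\big(\int\sqrt{dQ\,dQ'}\big)^2$.

For sets, $F(P_S,P_T)=P(S\cap T)^2/(P(S)P(T))$. Returning the whole dataset always gives
$$F(Q,P)=(\mathbb Ef)^2\ge(\mathbb Ef^2/\sqrt k)^2=1/k. \tag{1}$$

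## 3 A Kernel that Represents Every Cluster

A symmetric kernel $K$ acts by $(Kg)(u)=\sum_vP(v)K(u,v)g(v)$. Let
$$\mathcal K_L=\{K:\ 0\preceq K\preceq I,\ \ K(v,v)\le L\text{ for all }v\}.$$
Every such kernel has trace at most $L$. The model example is the projection onto the indicators of $L$ disjoint sets of equal mass.

The exact constant in our results comes from the following inequality.

**Lemma 1 (Normalization).** For nonzero vectors $y,y'$,
$$\langle y,y'\rangle\,\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|^2\le\|y-y'\|^2 .$$

**Theorem 1 (Common kernel).** For every graph and all $\lambda,L>0$, there is a kernel $K\in\mathcal K_L$ with the following property. Let $Q$ be any distribution, with root density $f$. Suppose $\psi_1,\dots,\psi_r$ are orthonormal in $L^2(Q)$ and
$$\mathbb E_Qg^2\le\sum_{i\le r}(\mathbb E_Q\psi_ig)^2+\lambda^{-1}\mathcal E_Q(g)+\delta\,\mathbb Eg^2\quad\text{for all }g. \tag{2}$$
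Then
$$\langle f,Kf\rangle\ge1-\frac{\varphi(Q)}\lambda-\delta-3\sqrt{Q\big(f^2\textstyle\sum_i\psi_i^2>L\big)} .$$
Such a kernel can be computed in polynomial time, up to an arbitrarily small additive loss.

Taking $r=1$, $\psi_1=1$ and $L=k$ gives
$$\langle f,Kf\rangle\ge1-\gamma\qquad\text{for every $(k,\gamma,\lambda)$-cluster.} \tag{3}$$
For a set $S$, the left side equals $P(S)\,\mathbb E_{u,v\sim P_S}K(u,v)$. This is the contribution of $S$ to the CaD objective of [1], divided by the size of the dataset.

A kernel of small trace yields a finite list as follows. We write $\Pi_W$ for orthogonal projection onto $W$.

**Lemma 2 (From kernels to lists).** Let $Q$ have root density $f$, and let $0<t<1$.

(a) Let $0\preceq A\preceq I$, and let $W$ be the span of its eigenvectors with eigenvalue above $t$. Then $\dim W\le\operatorname{tr}(A)/t$ and $\|\Pi_Wf\|^2\ge\langle f,Af\rangle-t$.

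(b) Every $t$-net of the unit sphere of a nonzero subspace $W$ contains a $g$ with $F(Q,g^2P)\ge\|\Pi_Wf\|^2-2t$.

An elongated cluster can have a tiny spectral gap and yet only a few slow modes. Theorem 1 covers this case too.

**Corollary 1 (Slow internal modes).** Given $k,r,\lambda$ and $\varepsilon\in(0,1)$, one can compute in polynomial time a subspace $W$ of dimension $O(kr/\varepsilon^3)$ with the following property. If $Q\le kP$, and the form $\mathcal E_Q$ on $L^2(Q)$ has at most $r$ eigenvalues below $\lambda$, then
$$\|\Pi_Wf\|^2\ge1-\varphi(Q)/\lambda-\varepsilon.$$

The Laplacian eigenvectors with eigenvalue below $\lambda$ give the same approximation, and this underlies subspace enumeration [27]. Their number, however, counts the slow modes of the *whole graph*. The dimension in Corollary 1 depends only on the weight and the slow modes of the cluster itself.

## 4 Greedy Search for Cores

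Applying Lemma 2 directly to (3) gives a list of length exponential in $k$. To make the length linear, we find $O_\varepsilon(k)$ small regions such that each cluster lies almost entirely in one of them.

Fix $\varepsilon\in(0,1)$. The following constants depend only on $\varepsilon$:
$$\eta=\Big(\frac{\varepsilon}{20}\Big)^2,\quad H=e^{8/\sqrt\eta},\quad D=2H,\quad a=\frac{\varepsilon^2}{4D},\quad a'=\frac{a^2}{2D},\quad b=\frac{a'^2}2,$$
$$\delta(\varepsilon)=\frac{\eta b^2}{32D},\qquad R_*=\sqrt{\frac{1+4D/b^2}{\delta(\varepsilon)}},\qquad \tau=\frac{b\,e^{-R_*}}{4D}.$$
In Lemmas 3–6, $Q$ is a $(k,\gamma,\lambda)$-cluster with $\gamma\le1-\varepsilon$ and defect $\delta\le\delta(\varepsilon)$, and $f$ is its root density.

### 4.1 The Size of a Cluster

Let $(\Delta g)(v)=P(v)^{-1}\sum_uw_{uv}(g(v)-g(u))$ be the graph Laplacian.

**Lemma 3 (Logarithmic estimate).** Let $\theta\ge0$, and let $p>0$ satisfy $\Delta p+\theta p\ge0$. For all $t,R>0$,
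$$Q(p/f\le te^{-R})\cdot Q(p/f\ge t)\le\frac{1+\theta/\lambda}{R^2}+\delta .$$

The choice $p=1$ shows that even an overlapping component has a well-defined size, of order $1/L$ below.

**Lemma 4 (Flat part).** There is a power of two $\ell\in[1/2,2k)$ such that, with $L=H\ell$, the function $f_0=f\,\mathbf 1\{\sqrt L/D\le f\le\sqrt L\}$ satisfies $\|f-f_0\|^2\le\eta$.

### 4.2 Core Selection

Let $K$ be the kernel of Theorem 1 for $(\lambda,L)$. Call a function $h$ a *core* if
$$0\le h\le\sqrt L,\qquad \mathbb Eh\le D/\sqrt L,\qquad (K^2h)(c)\ge a\sqrt L\ \text{ for some }c\in V.$$

The greedy rule is: *while some core has inner product at most $b$ with every selected core, select it.* Each step solves at most $|V|$ linear programs, one for each $c$. The order of selection is arbitrary.

**Lemma 5 (Greedy search misses no cluster).** The search stops after at most $2DL/a'^3$ steps. If $L$ is the value given by Lemma 4 for $Q$, then some selected core $h$ has $\langle f,h\rangle>b$.

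### 4.3 Core Growth

A selected core may cover only a small part of $Q$. With $\theta=4D\lambda/b^2$, we grow it into the region
$$B_h=\{p\ge\tau\sqrt L\},\qquad\text{where } p=\theta(\Delta+\theta)^{-1}h+1/\sqrt L .$$

**Lemma 6 (Growth).** Every core satisfies $P(B_h)\le2D/(\tau L)$. If $L$ is the value given by Lemma 4 for $Q$, and $\langle f,h\rangle>b$, then $Q(B_h)\ge1-2\eta$.

### 4.4 The Possibility Theorem

The algorithm starts with the list $\{P\}$. For each $\lambda=\lambda_-(1+\varepsilon/2)^j\le\lambda_+$ with $j\ge0$, and each $L=H\ell$ as in Lemma 4, it performs three steps.

1. Compute the kernel $K$ of Theorem 1.
2. Select cores greedily, and grow each core $h$ into $B_h$.
3. For each $h$, apply Lemma 2 to $\mathbf 1_{B_h}K\mathbf 1_{B_h}$ with $t=\varepsilon/6$. Add $g^2P$ to the list for every $g$ in the net.

**Theorem 2 (Possibility).** For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ such that, on every graph, this deterministic algorithm returns at most $C(\varepsilon)\,k\,(1+\log\Lambda)$ distributions. For fixed $\varepsilon$, its running time is polynomial in $k$ and the input size.

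Simultaneously for all $\gamma\ge0$ and $\lambda\in[\lambda_-,\lambda_+]$, every $(k,\gamma,\lambda)$-cluster $Q$ with defect at most $\delta(\varepsilon)$ has an entry $Q'$ in the list with
$$F(Q,Q')\ge\max\{1-\gamma-\varepsilon,\ 1/k\}.$$

The algorithm is not told $\gamma$. The accuracy for each cluster depends on its own ratio, however poorly the rest of the data is clustered.

## 5 From Graphs to Distributions

### 5.1 Samples

Let $P$ be an atomless distribution on any space, and let $\kappa$ be a symmetric measurable similarity with values in $[0,1]$. Definition 1 applies with $\sum_{uv}w_{uv}$ replaced by $\frac12\iint\kappa\,dP\,dP$. Examples include the Gaussian kernel and an Isolation Kernel built from independent data.

Given an i.i.d. sample $X_1,\dots,X_n$, form the graph with uniform measure and $w_{uv}=\kappa(X_u,X_v)/n^2$. For a component $Q$, let $Q_n(v)\propto\frac{dQ}{dP}(X_v)$. Thus $Q_n$ weights each point by its posterior probability of having come from $Q$.

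**Theorem 3 (Finite samples).** Let $Q$ be a $(k,\gamma,\lambda)$-cluster with $\lambda\in[\lambda_-,\lambda_+]$. Run the algorithm on the sample graph with parameters $2k$, $\varepsilon/2$ and $[\lambda_-/2,2\lambda_+]$. If
$$n\ge C'(\varepsilon)\operatorname{poly}(k,1/\lambda_-,1/\zeta),$$
then with probability at least $1-\zeta$ some entry $Q'$ of the list has $F(Q_n,Q')\ge1-\gamma-\varepsilon$. The polynomial is universal.

### 5.2 Densities

There is also a version with no kernel or bandwidth. Let $P$ have a density on $\mathbb R^d$, and consider components with locally Lipschitz root density. In Definition 1, use bounded locally Lipschitz $g$ and
$$\mathcal E_Q(g)=\int|\nabla g|^2dQ,\qquad \varphi(Q)=\int|\nabla f|^2dP=\tfrac14 I(Q\|P).$$
Here $I(Q\|P)=\int|\nabla\log\frac{dQ}{dP}|^2dQ$ is the relative Fisher information. The largest admissible $\lambda$ is the reciprocal of the Poincaré constant $C_{\rm P}(Q)$, and with this choice
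$$\gamma=\tfrac14\,C_{\rm P}(Q)\,I(Q\|P).$$

**Theorem 4 (Any dimension).** For every such $P$ there is a list of at most $\exp\big(O(k\varepsilon^{-2}\log(2/\varepsilon))\big)(1+\log\Lambda)$ distributions with the following property. For all $\gamma$ and all $\lambda\in[\lambda_-,\lambda_+]$, every $(k,\gamma,\lambda)$-cluster has an entry with accuracy at least $\max\{1-\gamma-\varepsilon,1/k\}$.

The proof is again a greedy search. It keeps adding any cluster that the earlier ones fail to explain, and shows that this can happen only $O(k/\varepsilon^2)$ times for each $\lambda$.

## 6 Optimality

**Theorem 5 (Impossibility).** Fix $k>1$, $\gamma>0$, $\varepsilon>0$ and an integer $N$. There are a graph and a value $\lambda$ such that, for every list of $N$ distributions, some $(k,\gamma,\lambda)$-cluster $Q$ satisfies
$$F(Q,Q')\le\max\{1-\gamma,1/k\}+\varepsilon\qquad\text{for all entries }Q'.$$
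The cluster can be taken of the form $P_S$. The same bound holds for a suitable density on some $\mathbb R^d$.

Theorems 2, 4 and 5 together give the main conclusion.

**Corollary 2 (Exact limit).** Consider lists whose length is bounded independently of the graph, or of the density and its dimension. For every $k>1$, $\gamma>0$ and $\Lambda\ge1$, the supremum of the accuracies they can guarantee for all $(k,\gamma,\lambda)$-clusters is $\max\{1-\gamma,1/k\}$.

**For $\gamma<1$, arbitrarily small clusters can be recovered with an accuracy that does not depend on their size. For $\gamma\ge1$, no bounded list has a better guarantee than returning the whole dataset.**

## 7 Label Recovery

The kernel also produces hard labels, with explicit constants. The first result concerns the one-pass assignment studied in [1]. For a multiset $G$, write $K(v,P_G)=|G|^{-1}\sum_{c\in G}K(v,c)$.

**Proposition 1 (Assignment from a core).** Let $K\in\mathcal K_L$, and suppose the root density $f$ of $P_S$ has $\langle f,Kf\rangle\ge1-\beta$. Let $G$ consist of $m$ independent points from $P_S$, and let $T=\{v:P(S)K(v,P_G)\ge1/2\}$. Then
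$$\mathbb E_G\,P(S\triangle T)\le4\big(\beta+LP(S)/m\big)\,P(S).$$

This requires no pointwise margin. When $L$ is of order $1/P(S)$, a core of constant size suffices.

The second result needs no core. Take $K$ from Theorem 1 with $L=k$, and put $\pi(c,v)=(K(c,v)/k)^2$. Repeatedly draw a seed $c\sim P$ and open a new group, which each unassigned point $v$ joins independently with probability $\pi(c,v)$. Points with $\pi(\cdot,v)\equiv0$ become singletons.

**Proposition 2 (Greedy partition).** Let $P_S$ be a $(k,\gamma,\lambda)$-cluster with $\gamma<1$ and $P(S)\le2/k$. The expected maximum of $F(P_S,P_T)$ over the groups $T$ is at least $2^{-11}(1-\gamma)^8$.

A group of mass below $k^{-2}$ has accuracy below $1/k$, and there are at most $k^2$ other groups. So Theorem 5 applies to partitions, and by its proof also to random ones. As $k\to\infty$, the threshold for partitions is therefore also $\gamma=1$.

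## 8 Discussion

**Relation to Kleinberg's theorem.** For a set $S$, the optimal ratio $\gamma$ is unchanged when all similarities are rescaled. It cannot increase when similarities inside $S$ are raised and those leaving $S$ are lowered. So our notion of cluster is scale invariant and consistent. There is no conflict with [3], because a list need not choose between competing partitions.

**Limitations.** The constant $C(\varepsilon)$ from our proof is triply exponential in $1/\varepsilon$, and the kernel requires semidefinite programming. We make no claim about practical speed, or about the core constructions in existing CaD algorithms. We do not know whether the factor $1+\log\Lambda$ is needed. Dimension can affect Theorem 3 through $\lambda_-$, which is small when the similarity is too narrow for the data. Finally, Corollary 2 is a worst-case statement, and structured mixtures can be easier.

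## 9 Conclusions

Treating clusters as distributions admits a Possibility Theorem with an exact boundary. One ratio, the escape rate over the mixing rate, determines the accuracy that can be guaranteed for a component. With a kernel learned from the data, a greedy search for cores approaches that accuracy on every similarity graph, and no method with bounded output guarantees more.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $s,s'$ be the two norms and $c$ the cosine of the angle between the vectors. The left side is $2ss'c(1-c)$. The right side is $(s-s')^2+2ss'(1-c)$. Their difference is $(s-s')^2+2ss'(1-c)^2\ge0$. ∎

### A.2 Proof of Theorem 1

*Step 1: a convex relaxation of clusters.* Consider triples $(Y,Z,e)$, where $Y,Z$ are positive semidefinite kernels and $e\ge0$ is a function. Put $\rho(v)=Y(v,v)$. Call the triple feasible if $\mathbb E\rho=1$, $\mathbb Ee\le3$, and for all $v$ and $g$,
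$$Z(v,v)\le L\rho(v),\qquad\langle g,Zg\rangle\le\mathbb E[\rho g^2], \tag{4}$$
$$\mathbb E[\rho g^2]\le\langle g,Zg\rangle+\frac1\lambda\sum_{uv}w_{uv}Y(u,v)(g(u)-g(v))^2+\mathbb E[eg^2]. \tag{5}$$
These are linear matrix inequalities, and they define a compact convex set. Define the payoff
$$\Phi(K;Y,e)=\operatorname{tr}(KY)+\frac1\lambda\sum_{uv}w_{uv}\big(\rho(u)+\rho(v)-2Y(u,v)\big)+\mathbb Ee,$$
where $\operatorname{tr}(KY)=\sum_{u\in V}\sum_{v\in V}P(u)P(v)K(u,v)Y(u,v)$.

*Step 2: every feasible triple has a response with $\Phi\ge1$.* Set
$$K(u,v)=Z(u,v)/\sqrt{\rho(u)\rho(v)},$$
with value zero where the denominator vanishes. By (4), $K\in\mathcal K_L$.

Write $Y(u,v)=\langle y_u,y_v\rangle$ for Euclidean vectors $y_v$. Let $x_v=y_v/\|y_v\|$, or $x_v=0$ if $y_v=0$. Apply (5) to each coordinate of $x$ and add the results.

- The left sides sum to $\mathbb E\rho=1$.
- The terms in $Z$ sum to $\operatorname{tr}(KY)$, because $Z(u,v)\langle x_u,x_v\rangle=K(u,v)Y(u,v)$.
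- For each pair, Lemma 1 gives $Y(u,v)\|x_u-x_v\|^2\le\rho(u)+\rho(v)-2Y(u,v)$. This also holds if $y_u$ or $y_v$ is zero.
- The terms in $e$ sum to at most $\mathbb Ee$.

Hence $\Phi\ge1$.

*Step 3: one kernel for all triples.* The payoff is affine in $K$ and affine in the triple. By the minimax theorem, a single $K\in\mathcal K_L$ has $\Phi\ge1$ against every feasible triple.

Both sets are bounded, explicitly described, and strictly feasible. For the triples, take $Y(u,v)=\mathbf 1\{u=v\}$, let $Z$ be a small multiple of $Y$, and put $e=2$. The inner minimum is thus a semidefinite program whose value is concave in $K$. The ellipsoid method [28] maximizes it to any additive accuracy in polynomial time.

*Step 4: actual distributions are feasible.* Let $G=\{f^2\sum_i\psi_i^2\le L\}$ and $t=\sqrt{Q(G^c)}$. We may assume $\delta+3t\le1$, since otherwise the claim is trivial. Put
$$Y=f\otimes f,\qquad Z=\sum_iz_i\otimes z_i,\qquad z_i=f^2\psi_i\mathbf 1_G .$$
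Let $\Pi$ be the projection onto the span of the $\psi_i$ in $L^2(Q)$. Then $\langle g,Zg\rangle=\|\Pi(g\mathbf 1_G)\|_Q^2$. Together with the definition of $G$, this gives (4).

If $t>0$, then
$$\|\Pi g\|_Q^2\le(1+t)\langle g,Zg\rangle+(1+t^{-1})\,\mathbb E_Q[g^2\mathbf 1_{G^c}].$$
So (2) and (4) imply (5) with $e=\delta+f^2\big(t+(1+t^{-1})\mathbf 1_{G^c}\big)$. This function has $\mathbb Ee=\delta+2t+t^2\le\delta+3t$. If $t=0$, take $e=\delta$.

For this triple, $1\le\Phi=\langle f,Kf\rangle+\varphi(Q)/\lambda+\mathbb Ee$, which is the claim. ∎

### A.3 Proofs of Lemma 2 and Corollary 1

In (a), the dimension bound is immediate, and the other bound follows from $A\preceq\Pi_W+tI$.

In (b), assume $\Pi_Wf\ne0$ and choose $g$ within distance $t$ of $\Pi_Wf/\|\Pi_Wf\|$. Then $\langle f,|g|\rangle\ge\langle f,g\rangle\ge(1-t)\|\Pi_Wf\|$. Squaring proves the claim.

For Corollary 1, let the $\psi_i$ be the eigenfunctions with eigenvalue below $\lambda$, so that (2) holds with $\delta=0$. Take $L=81kr/\varepsilon^2$. Since $f^2\le k$, Markov's inequality gives $Q(f^2\sum_i\psi_i^2>L)\le\varepsilon^2/81$. Apply Theorem 1 with additive loss $\varepsilon/3$, and then part (a) with $t=\varepsilon/3$. ∎

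### A.4 Proof of Lemma 3

Write $f_u=f(u)$ and $p_u=p(u)$. For each pair,
$$(p_u-p_v)\Big(\frac{f_u^2}{p_u}-\frac{f_v^2}{p_v}\Big)=(f_u-f_v)^2-p_up_v\Big(\frac{f_u}{p_u}-\frac{f_v}{p_v}\Big)^2 .$$
The inequality $\langle f^2/p,\Delta p+\theta p\rangle\ge0$ therefore gives
$$\sum_{uv}w_{uv}\,p_up_v\Big(\frac{f_u}{p_u}-\frac{f_v}{p_v}\Big)^2\le\varphi(Q)+\theta\le\lambda+\theta .$$
When $f_uf_v>0$, put $s=(p_u/f_u)/(p_v/f_v)$. The summand equals $w_{uv}f_uf_v(s+s^{-1}-2)$, which is at least $w_{uv}f_uf_v\log^2s$.

Let $g$ be $1+R^{-1}\log(p/(tf))$ clipped to $[0,1]$, with $g=0$ where $f=0$. Then $\mathcal E_Q(g)\le(\lambda+\theta)/R^2$. Also $\operatorname{Var}_Q(g)\ge Q(g=0)\,Q(g=1)$. Definition 1 now gives the claim. ∎

### A.5 Proof of Lemma 4

Let $\mu$ be a median of $f$ under $Q$. Then $\mu^2\le k$, and
$$\tfrac12\le Q(f\le\mu)=\mathbb E[f^2\mathbf 1\{f\le\mu\}]\le\mu^2.$$
Apply Lemma 3 with $p=1$, $\theta=0$ and $R=4/\sqrt\eta$, so that $e^R=\sqrt H$. The choices $t=1/\mu$ and $t=e^R/\mu$ give
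$$Q\big(f\notin[\mu/\sqrt H,\ \mu\sqrt H]\big)\le4/R^2+4\delta\le\eta .$$
Choose the power of two $\ell$ with $\mu^2\le\ell<2\mu^2$. The interval above is then contained in $[\sqrt L/D,\sqrt L]$. Finally, $\|f-f_0\|^2$ is the $Q$-probability that $f$ lies outside this larger interval. ∎

### A.6 Proof of Lemma 5

Let $K_c=K(c,\cdot)$. Since $K^2\preceq K$,
$$\|K_c\|^2\le K(c,c)\le L. \tag{6}$$
Every core has $\|h\|^2\le\sqrt L\,\mathbb Eh\le D$. Hence $|Kh|\le\sqrt{LD}$ pointwise.

*Step 1: each core has high similarity to a large set.* From $(K^2h)(c)=\langle K_c,Kh\rangle\ge a\sqrt L$ we get $\langle h,Kh\rangle\ge\|Kh\|^2\ge a^2$.

Let $T_h=\{Kh\ge a'\sqrt L\}$. Points outside $T_h$ contribute at most $a'D=a^2/2$ to $\langle h,Kh\rangle$. On $T_h$ the integrand is at most $L\sqrt D\le LD$. Hence $P(T_h)\ge a'/L$.

*Step 2: these sets have bounded overlap.* Suppose $v\in T_{h_j}$ for $M$ selected cores $h_j$. By (6) and the selection rule,
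$$M^2a'^2L\le\Big\langle K_v,\sum_jh_j\Big\rangle^2\le L\,(MD+M^2b).$$
Since $b=a'^2/2$, this gives $M\le2D/a'^2$. Together with Step 1, it bounds the number of selected cores by $2DL/a'^3$.

*Step 3: $f_0$ is a core.* Lemma 4 gives $Q(f^2>L)\le\eta$. We compute $K$ with additive loss at most $\sqrt\eta$, so Theorem 1 gives
$$\langle f,Kf\rangle\ge1-\gamma-5\sqrt\eta=1-\gamma-\varepsilon/4\ge3\varepsilon/4. \tag{7}$$
For any $f'$ of norm at most one,
$$|\langle f,Kf\rangle-\langle f',Kf'\rangle|\le2\|f-f'\|. \tag{8}$$
Hence $\langle f_0,Kf_0\rangle\ge\varepsilon/2$, and so $\langle f_0,K^2f_0\rangle=\|Kf_0\|^2\ge\varepsilon^2/4$.

On its support, $f_0\ge\sqrt L/D$. Therefore $\mathbb Ef_0\le(D/\sqrt L)\,\mathbb Ef_0^2\le D/\sqrt L$. It follows that some $c$ has $(K^2f_0)(c)\ge\varepsilon^2\sqrt L/(4D)=a\sqrt L$.

Thus $f_0$ is a core. Since the search has stopped, some selected $h$ has $\langle f,h\rangle\ge\langle f_0,h\rangle>b$. ∎

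### A.7 Proof of Lemma 6

The operator $U=\theta(\Delta+\theta)^{-1}$ is a self-adjoint contraction that preserves nonnegativity and means. Hence $p>0$, $\Delta p+\theta p\ge0$ and $\mathbb Ep\le2D/\sqrt L$. Markov's inequality gives the bound on $P(B_h)$.

Since $(x/(x+\theta))^2\le x/\theta$ for $x\ge0$,
$$\|f-Uf\|^2\le\varphi(Q)/\theta\le b^2/(4D).$$
Therefore
$$\mathbb E_Q[Uh/f]=\langle Uf,h\rangle\ge b/2,\qquad\mathbb E_Q[(Uh/f)^2]\le\|h\|^2\le D .$$
By Cauchy–Schwarz, $Q(Uh/f\ge b/4)\ge b^2/(16D)$. The same bound holds with $p$ in place of $Uh$, because $p\ge Uh$. Lemma 3 with $t=b/4$ and $R=R_*$ now gives
$$Q\big(p/f\le(b/4)e^{-R_*}\big)\le\frac{16D}{b^2}\cdot2\delta(\varepsilon)=\eta .$$
By Lemma 4, $f\ge\sqrt L/D$ outside another set of $Q$-mass at most $\eta$. Outside both sets, $p\ge\tau\sqrt L$. ∎

### A.8 Proof of Theorem 2

By Lemma 6, each operator $A_h=\mathbf 1_{B_h}K\mathbf 1_{B_h}$ has trace at most $LP(B_h)\le2D/\tau$. So the number of entries added per core depends only on $\varepsilon$. The values of $L$ sum to at most $4Hk$, and there are $O((1+\log\Lambda)/\varepsilon)$ values of $\lambda$. Lemma 5 gives the stated length.

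Apart from Theorem 1, the algorithm uses only linear programs, linear systems and eigenvector computations. This gives the running time.

Now let $Q$ be a cluster. By (1), we may assume $\gamma\le1-\varepsilon$. Round its rate down to the nearest grid value $\lambda'$. Then $Q$ is a $(k,\gamma',\lambda')$-cluster with the same defect, where $\gamma'=\gamma(1+\varepsilon/2)\le\gamma+\varepsilon/2$.

We first show that some entry has accuracy at least $1-\gamma'-\varepsilon$. This is trivial unless $\gamma'\le1-\varepsilon$, in which case Lemmas 4–6 apply. They provide a selected core $h$ with $Q(B_h)\ge1-2\eta$. By (7) and (8),
$$\langle f,A_hf\rangle\ge1-\gamma'-\varepsilon/4-2\sqrt{2\eta}\ge1-\gamma'-\varepsilon/2 .$$
Lemma 2 loses at most a further $3t=\varepsilon/2$.

The accuracy is therefore at least $1-\gamma-3\varepsilon/2$. The theorem follows by running the construction of Section 4 with $2\varepsilon/3$ in place of $\varepsilon$. In Theorems 2 and 3, the algorithm and $\delta(\varepsilon)$ are understood with this substitution. ∎

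### A.9 Proof of Theorem 3

Write $P_n$ for the empirical measure.

**Lemma 7.** Let $P$ be atomless, and let $J$ be symmetric with $|J|\le1$. Suppose $\iint J(x,y)(g(x)-g(y))^2dP\,dP\ge0$ for all $g\in L^2(P)$. Then $d(x):=\int J(x,y)\,dP(y)\ge0$ almost everywhere.

Moreover, let $0<\beta\le1$ and $n\ge\operatorname{poly}(1/\beta,1/\zeta)$. With probability at least $1-\zeta$,
$$\tfrac12\iint J(x,y)(g(x)-g(y))^2dP_n\,dP_n\ge-\beta\int g^2dP_n\quad\text{for all }g.$$

*Proof.* The hypothesis says $\int d\,g^2dP\ge\langle g,Jg\rangle$. If $d\le-c<0$ on a set of positive measure, the indicator of a sufficiently small subset violates this. So $d\ge0$ outside a null set, which we discard.

Put $\alpha=\beta/4$ and
$$h(x,y)=J(x,y)/\sqrt{(d(x)+\alpha)(d(y)+\alpha)}.$$
Then $|h|\le1/\alpha$, and the eigenvalues $\sigma_i$ of its integral operator are at most $1$. Let $t=\zeta\alpha^3/10$. Write $h=h_1+h_2$, where $h_1=\sum_{|\sigma_i|\ge t}\sigma_i\,e_i\otimes e_i$. Let $e$ be the vector of these eigenfunctions.

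Bessel's inequality gives $\sum_i\sigma_i^2e_i(x)^2\le\alpha^{-2}$. Hence $|e(x)|^2\le(\alpha t)^{-2}$ and $|h_2|\le2/(\alpha^2t)$.

Let $\hat h_j$ be the matrix with entries $h_j(X_u,X_v)/n$. The top eigenvalue of $\hat h_1$ is at most $1+\|\int ee^\top dP_n-I\|_F$, and the last term has expectation at most $(\alpha t)^{-2}n^{-1/2}$. For $\hat h_2$, separating the quadruples of distinct indices from the rest gives
$$\mathbb E\operatorname{tr}\hat h_2^4\le\sum_{|\sigma_i|<t}\sigma_i^4+\frac6n\Big(\frac2{\alpha^2t}\Big)^4\le\frac{t^2}{\alpha^2}+\frac{96}{n\alpha^8t^4}.$$
By Markov's inequality, for polynomially large $n$ the top eigenvalue of $\hat h_1+\hat h_2$ is at most $1+\alpha$ with probability at least $1-\zeta/2$. On this event,
$$\iint J(x,y)g(x)g(y)\,dP_n\,dP_n\le(1+\alpha)\int(d+\alpha)g^2dP_n\le\int(d+3\alpha)g^2dP_n .$$
Hoeffding's inequality and a union bound give $\int J(X_u,y)\,dP_n(y)\ge d(X_u)-\alpha$ for all $u$, with probability at least $1-\zeta/2$. Combining the two estimates proves the lemma. ∎

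For the theorem, we may assume $\gamma\le1$. Put
$$J(x,y)=\kappa(x,y)f(x)f(y)-\lambda f(x)^2f(y)^2 .$$
Then $\frac12\iint J\,(g(x)-g(y))^2dP\,dP=\mathcal E_Q(g)-\lambda\operatorname{Var}_Q(g)\ge0$.

The first part of Lemma 7, applied to a multiple of $J$, gives $\lambda f\le\mathbb Ef\le1$ almost everywhere. As $\|f\|=1$, this forces $\lambda\le1$. Hence $|J|\le k^2$.

Let $\nu=\int f^2dP_n$, so that $Q_n$ has root density $f/\sqrt\nu$. Lemma 7 applied to $J/k^2$ gives, with probability at least $1-\zeta/2$,
$$\nu\,\mathcal E_{Q_n}(g)-\lambda\nu^2\operatorname{Var}_{Q_n}(g)\ge-k^2\beta\int g^2dP_n .$$
Take $\beta=\lambda_-\delta(\varepsilon/2)/(4k^2)$.

The statistics $\nu$ and $\nu\varphi(Q_n)$ estimate $1$ and $\varphi(Q)$ with mean squared error $O(k^2/n)$. For the stated $n$, with probability at least $1-\zeta/2$, we therefore have $\nu\in[1/2,2]$ and $\varphi(Q_n)\le(\gamma+\varepsilon/2)\nu\lambda$.

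On both events, $Q_n$ is a $(2k,\gamma+\varepsilon/2,\nu\lambda)$-cluster with defect at most $\delta(\varepsilon/2)$. Theorem 2 completes the proof. ∎

### A.10 Proof of Theorem 4

*Step 1: a common kernel for finitely many clusters.* Fix $\lambda$. Let $Q_1,\dots,Q_M$ be clusters at this rate, with root densities $f_j$. Put $\gamma_j=\varphi(Q_j)/\lambda$.

Let $y=(f_1,\dots,f_M)$, $\rho=|y|^2$ and $x_s=y/\sqrt{\rho+s}$ for $s>0$. The derivative of the map $y\mapsto y/\sqrt{|y|^2+s}$ has norm at most $(\rho+s)^{-1/2}$. Hence
$$\sum_j\int|\nabla x_s|^2dQ_j=\int\rho\,|\nabla x_s|^2dP\le\int|\nabla y|^2dP=\lambda\sum_j\gamma_j .$$
Apply the Poincaré inequality of each $Q_j$ to each coordinate of $x_s$, add the results, and let $s\downarrow0$. With $a_j=f_j^2/\sqrt\rho$, taken to be zero where $\rho=0$, this yields
$$M-\sum_{j,l}\langle a_j,f_l\rangle^2\le\sum_j\gamma_j .$$
Let $K=\sum_ja_j\otimes a_j$. Cauchy–Schwarz gives $\langle a_j,g\rangle^2\le\mathbb E[f_j^2g^2/\rho]$, so $0\preceq K\preceq I$. Also $\operatorname{tr}K=\mathbb E[\sum_jf_j^4/\rho]\le k$. The last display now reads
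$$\sum_j\langle f_j,(I-K)f_j\rangle\le\sum_j\gamma_j. \tag{9}$$

*Step 2: greedy search stops.* Fix $t\in(0,1)$. While possible, select a cluster $Q_j$ whose root density is at distance $d_j$ from the span of the earlier ones, with $d_j^2>\gamma_j+t$. This forces $\gamma_j<1$.

Suppose $M$ clusters have been selected, and let $e_1,\dots,e_M$ be the Gram–Schmidt vectors. Cauchy–Schwarz for the forms $I-K$ and $K$ gives
$$d_j=\langle f_j,e_j\rangle\le\langle f_j,(I-K)f_j\rangle^{1/2}+\langle e_j,Ke_j\rangle^{1/2}.$$
By (9) and the trace bound,
$$\Big(\sum_j d_j^2\Big)^{1/2}\le\Big(\sum_j\gamma_j\Big)^{1/2}+\sqrt k.$$
Squaring gives $tM<2\sqrt{kM}+k$, so $M<9k/t^2$.

*Step 3: the list.* The final span $W$ satisfies $\|\Pi_Wf\|^2\ge1-\gamma-t$ for every $(k,\gamma,\lambda)$-cluster. Its unit sphere has a $t$-net of size at most $(3/t)^{\dim W}$. Apply Lemma 2(b) with $t=\varepsilon/6$, take the union over a grid of $\lambda$ with ratio $1+\varepsilon/2$, and add $P$. ∎

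### A.11 Proof of Theorem 5

*Step 1: product measures.* Let $P=\nu^{\otimes m}$. Let $Q_i$ have root density $f_i(x)=f(x_i)$, and put $\bar f=\int f\,d\nu$. The functions $f_i-\bar f$ are orthogonal and have norm at most one.

Given a list, let $W$ be the span of the root densities of its entries, discarding any parts singular to $P$. Bessel's inequality gives $\sum_i\|\Pi_W(f_i-\bar f)\|^2\le N$. Hence
$$\frac1m\sum_i\max_{Q'}F(Q_i,Q')\le\frac1m\sum_i\|\Pi_Wf_i\|^2\le\bar f^{\,2}+3\sqrt{N/m}. \tag{10}$$
We take $m$ large. It remains to make every $Q_i$ a cluster, with $\bar f^{\,2}$ equal or arbitrarily close to $q_0=\max\{1-\gamma,1/k\}$.

*Step 2: graphs.* Let $\nu$ be Bernoulli$(q)$ with $q=q_0$. If $u,v\in\{0,1\}^m$ differ only in coordinate $j$, put $w_{uv}=q(1-q)\prod_{l\ne j}\nu(u_l)$. All other weights are zero.

Take $f(x)=x/\sqrt q$, so that $Q_i=P(\cdot\mid x_i=1)\le kP$ and $\bar f^{\,2}=q$. Then
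$$\varphi(Q_i)=1-q\le\gamma,\qquad \mathcal E_{Q_i}(g)=\sum_{j\ne i}\mathbb E_{Q_i}\operatorname{Var}_{x_j}(g).$$
By the Efron–Stein inequality, $\mathcal E_{Q_i}(g)\ge\operatorname{Var}_{Q_i}(g)$. So each $Q_i$ is a $(k,\gamma,1)$-cluster.

*Step 3: densities.* Take $q\in(q_0,1)$ close to $q_0$, and let $t>0$ be small. Let $\nu$ have density $1-q-t$ on $[0,1]$, density $t$ on $[1,2]$, and density $q$ on $[2,3]$. Put
$$f(x)=\frac{\min\{1,(x-1)_+\}}{\sqrt{q+t/3}} .$$
Then $f^2\le k$ and $\varphi(Q_i)\le t/q$. Also $\bar f^{\,2}\to q$ as $t\to0$.

Consider a density $\omega$ on an interval, with distribution function $G$. By Minkowski's inequality, the standard deviation of $g$ under $\omega$ is at most $\int|g'|\sqrt{G(1-G)}$. Cauchy–Schwarz then gives $C_{\rm P}(\omega)\le\int G(1-G)/\omega$.

For $\nu$, this bound equals $q(1-q)/t+O(1)$. Call its value $1/\lambda$. For $f^2\nu$, whose density is nondecreasing on $[1,3]$, the bound is at most $2$.

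The Poincaré constant of a product is the maximum over its factors. So $C_{\rm P}(Q_i)\le1/\lambda$ for small $t$. Finally, $\varphi(Q_i)/\lambda\le1-q+O(t)<\gamma$. Thus each $Q_i$ is a $(k,\gamma,\lambda)$-cluster, and (10) completes the proof. ∎

### A.12 Proof of Proposition 1

The random function $s_G=P(S)K(\cdot,P_G)$ has mean $K\mathbf 1_S$. By (6), its variance in $L^2(P)$ is at most $P(S)^2L/m$. Its squared bias is
$$\|(I-K)\mathbf 1_S\|^2\le\langle\mathbf 1_S,(I-K)\mathbf 1_S\rangle\le\beta P(S).$$
At every point of $S\triangle T$ we have $|s_G-\mathbf 1_S|\ge1/2$. Markov's inequality gives the claim. ∎

### A.13 Proof of Proposition 2

We have $0\le\pi\le1$, and (6) gives $\mathbb E_v\pi(c,v)\le1/k$. For $u\ne v$, consider the first round in which either point is assigned. This shows that
$$\Pr(u,v\text{ together})=\frac{\mathbb E_c[\pi(c,u)\pi(c,v)]}{\mathbb E_c[\pi(c,u)+\pi(c,v)-\pi(c,u)\pi(c,v)]},$$
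where $0/0$ is read as $0$. The denominator lies between $\mathbb E_c\pi(c,u)$ and $2/k$.

Let $T$ be the group of a random point $u\sim P_S$. The lower bound on the denominator gives $\mathbb E\,P(T\setminus\{u\})\le1/k\le P(S)$. Hence $\mathbb E\,P(T)\le2P(S)$.

By (3), $\mathbb E_{u,v\sim P_S}K(u,v)\ge(1-\gamma)k/2$. Jensen's inequality then gives $\mathbb E_{u,v\sim P_S}\pi(u,v)\ge(1-\gamma)^2/4$. Using the upper bound on the denominator and $P_S\le kP$,
$$\frac{\mathbb E\,P(S\cap T)}{P(S)}\ge\frac12\,\mathbb E_{c,u,v\sim P_S}[\pi(c,u)\pi(c,v)]\ge\frac{(1-\gamma)^4}{32}.$$
Pairs with $u=v$ are always together, so they also satisfy the first inequality. By Cauchy–Schwarz,
$$\mathbb E\,F(P_S,P_T)\ge\frac{(\mathbb E\,P(S\cap T))^2}{P(S)\,\mathbb E\,P(T)}\ge2^{-11}(1-\gamma)^8 .\qquad∎$$
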